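\documentclass[a4paper,10pt]{article}
\usepackage[english]{babel}
\usepackage[margin=30mm]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\section*{The best possible polynomial rate of convergence for the characteristics of an extended Erlang--Sevastyanov queueing system}

\begin{abstract}
Polynomial upper bounds for the rate of convergence are known for infinite-server queues whose intensities depend on the elapsed service times of all customers. We find how fast such a queue can converge at best. Let the input intensity lie between two different positive constants. Let each service intensity lie between two positive functions of the elapsed service time $s$. The smaller function gives a finite mean, and the larger one is $O(1/(1+s))$ and gives a tail of order $s^{-\alpha}$, $\alpha>1$. Let $\rho_0<\rho$ be the extreme loads. Consider the distance of the expected queue length from its limit, averaged over a stationary initial state. We prove that in no system is it of smaller order than $t^{-d(\alpha-1)}$, where $d=\lceil\rho-\rho_0\rceil$, and we construct a system that attains this order. The same holds, with an explicit integer $d$, for each non-decreasing, non-constant function of the queue length of at most exponential growth. Classical Erlang--Sevastyanov systems never do better than $t^{-(\alpha-1)}$.

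\noindent{\bf keywords} {\it Infinite-server queue, Convergence rate, Lower bounds, Coupling method, Long-range dependence.}
\end{abstract}

\section{Introduction}
Consider the extended $M|G|\infty$ system of \cite{Zv20}, in which all intensities are functions of the full state and are known only to lie between given bounds. In \cite{Zv20} this dependence is an obstacle, and it is removed by comparison with a standard system. We show that it can also multiply the exponent of the convergence rate of a given characteristic by an integer, and we find this integer exactly (see Fig.~1).

\begin{center}
\begin{picture}(240,115)
\put(55,15){\vector(1,0){150}}
\put(55,15){\vector(0,1){95}}
\thicklines
\put(55,40){\line(1,0){40}}\put(95,40){\circle*{4}}
\put(95,65){\line(1,0){40}}\put(135,65){\circle*{4}}
\put(135,90){\line(1,0){40}}\put(175,90){\circle*{4}}
\put(93,3){$1$}\put(133,3){$2$}\put(173,3){$3$}\put(208,12){$\rho-\rho_0$}
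\put(24,37){$\alpha-1$}\put(12,62){$2(\alpha-1)$}\put(12,87){$3(\alpha-1)$}
\end{picture}

Fig.~1. The best possible exponent for the expected queue length.
\end{center}

\subsection{State of the system}
The state is $X_t=\big(n_t,x_t^{(0)};x_t^{(1)},\ldots,x_t^{(n_t)}\big)$. Here $n_t$ is the queue length, $x^{(0)}_t$ is the time since the last arrival, and $x_t^{(i)}$, $i\ge1$, are the elapsed service times, which we call {\it ages}. In the state $x$, customers arrive with intensity $\lambda(x)$ and the $i$-th customer leaves with intensity $h_i(x)$. We write $P_tF(x)=\EE_xF(X_t)$.

\subsection{Conditions}
Fix constants $0<\lambda_0<\Lambda<\infty$ and Borel functions $0<\varphi\le Q$. Put
$$
\bar\Phi(s)=e^{-\int_0^s\varphi},\qquad \bar\Psi(s)=e^{-\int_0^sQ},\qquad
\rho=\Lambda\int_0^\infty\bar\Phi(s)\ud s,\qquad \rho_0=\lambda_0\int_0^\infty\bar\Psi(s)\ud s .
$$
The following conditions are assumed throughout.
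\begin{enumerate}
\item $\lambda_0\le\lambda(x)\le\Lambda$ for all $x$.
\item $\varphi(x^{(i)})\le h_i(x)\le Q(x^{(i)})$ for all $x$ and $i$.
\item $\rho<\infty$, and for some $q<\infty$ and $\alpha>1$ we have $Q(s)\le q/(1+s)$ and $\bar\Psi(s)\asymp(1+s)^{-\alpha}$.
\end{enumerate}
The sign $\asymp$ means that the ratio lies between two positive constants. A system with Borel intensities satisfying 1 and 2 is called {\it admissible}. The basic example is
\begin{equation}\label{ex}
\varphi(s)=\frac{\beta}{1+s},\qquad Q(s)=\frac{\alpha}{1+s},\qquad 1<\beta\le\alpha .
\end{equation}
For $\beta>2$ it satisfies the conditions of \cite{Zv20}, with any moment order $k\in[2,\beta)$.

\subsection{Characteristics}
A function $F$ of the state is {\it moderate} if $|F|\le CB^{n}$ for some constants $C$ and $B\ge1$.

\begin{definition}
A characteristic is a non-decreasing, non-constant, moderate function $V(n)$ of the queue length, normalized by $V(0)=0$.
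\end{definition}
Examples are the powers of $n$ and the overflow indicators $\mathbf 1\{n\ge c\}$, $c\ge1$. Let $N(\nu)$ be a Poisson variable with mean $\nu$. Put $\mu(j,\nu)=\EE\,V(j+N(\nu))$ and
\begin{equation}\label{d}
d=d(V)=\min\{j\ge1:\ \mu(j,\rho_0)\ge\mu(0,\rho)\}.
\end{equation}
This number is finite, because $\mu(j,\rho_0)\to\sup V>\mu(0,\rho)$ as $j\to\infty$.

\section{Ergodicity and the rate of convergence}
Every admissible system has a unique stationary distribution $\pi$ (Lemma~\ref{comp}). If $\varphi$ gives a finite moment of order $k\ge2$, regeneration gives convergence in total variation at the rate $t^{-(k-1)}$. Estimates of the constant are the subject of \cite{Zv18,Zv20}, and polynomial bounds obtained by Lyapunov functions are in \cite{Ver1,Ver2}.

In total variation no admissible system is faster than $t^{-(\alpha-1)}$. Indeed, a system started empty has no customer older than $t$ at time $t$, while under $\pi$ such a customer is present with probability at least $c\,t^{-(\alpha-1)}$, by \eqref{old} below. (In particular, the bound of order $t^{-k}$ in \cite[Section~3.6]{Zv20} cannot have a finite constant if $\alpha<k+1$.) So the estimates just quoted cannot give an exponent above $\alpha-1$. In applications, however, one usually follows a single characteristic. We measure its convergence by
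$$
\Delta_V(t)=\int|P_tV(x)-\pi V|\,\pi(\mathrm dx),\qquad \pi V=\int V\ud\pi .
$$
\begin{center}
{\bf We determine the least order of $\Delta_V(t)$ over all admissible systems.}
\end{center}

\subsection{Theorems and corollary}
Let conditions 1--3 hold, let $V$ be a characteristic, and let $d$ be given by \eqref{d}.

\begin{theorem}\label{low}
For every admissible system there is $c>0$ such that, for all large $t$,
$$
\Delta_V(t)\ge c\,t^{-d(\alpha-1)},\qquad \operatorname{Var}_\pi\int_0^tV(n_s)\ud s\ge c\,t^{2-d(\alpha-1)} .
$$
\end{theorem}

\begin{theorem}\label{up}
There is an admissible system, depending on $V$, such that for all $t\ge0$
$$
\Delta_V(t)+\big|\operatorname{Cov}_\pi\big(V(n_0),V(n_t)\big)\big|\le C(1+t)^{-d(\alpha-1)} .
$$
In this system also $|P_tV(x)-\pi V|\le C(x)(1+t)^{-d(\alpha-1)}$ for every initial state $x$.
\end{theorem}

The case $\varphi=Q$ is included. Then the service times are i.i.d., and only the input depends on the state. The next theorem shows that the gain needs the extended model.

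\begin{theorem}\label{class}
Let an admissible system be classical, that is, let $\lambda$ depend on $n$ only and $h_i(x)=g(x^{(i)})$ for a fixed function $g$. Then $\Delta_V(t)\ge c\,t^{-(\alpha-1)}$ for some $c>0$ and all large $t$.
\end{theorem}

\begin{corollary}
For $V(n)=\mathbf 1\{n\ge1\}$ we have $d=1$. For $V(n)=n$ we have $d=\lceil\rho-\rho_0\rceil$, and with this $d$:
\begin{itemize}
\item the least order of $\Delta_V(t)$ is $t^{-d(\alpha-1)}$;
\item if $d(\alpha-1)>1$, the stationary queue length has an integrable covariance function in some admissible system;
\item if $d(\alpha-1)<1$, this is so in no admissible system, and the least order of $\operatorname{Var}_\pi\int_0^tn_s\ud s$ is $t^{2-d(\alpha-1)}$.
\end{itemize}
\end{corollary}
This follows at once from Theorems \ref{low} and \ref{up}. For instance, take $\alpha=\beta=3$ in \eqref{ex}, $\lambda_0=1$, $\Lambda=10$ and $V(n)=n$. No classical system is faster than $t^{-2}$, while the best extended system has the exact order $t^{-10}$.

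The reason for \eqref{d} is that fewer than $d$ very old customers can be offset by a lower load, whereas $d$ of them cannot. The main work is in Theorem~\ref{up}. The offset has to be accurate to the order $t^{-d(\alpha-1)}$, although an old customer may leave at any moment and the offset itself changes the flow of future old customers.

Several ingredients have precedents. The long-range dependence of $M|G|\infty$ for $\alpha<2$ is classical \cite{Cox}, and conditions under which functions of a Markov chain inherit such dependence are given in \cite{OA}. Counting the long sessions that are needed to outweigh a spare capacity is familiar from fluid queues \cite{BZ}. Elapsed service times are used for prediction and control in \cite{DW}, and admission control of heavy-tailed input is studied, in a scaling limit, in \cite{BPS}. Faster decay of correlations after the cancellation of a leading term appears, for dynamical systems, in \cite{Gou}. We have not found in the literature a system as in Theorem~\ref{up} with $d\ge2$, or the optimal exponent.

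\section{Comparison with standard systems $M|G|\infty$}
As in \cite{Zv18,Zv20}, we put the systems on one probability space. {\it Calls} arrive on the whole time axis in a Poisson flow of rate $\Lambda$. Each call carries a mark, uniform on $[0,\Lambda]$, and a Poisson process of unit rate in $(0,\infty)^2$. Initial customers carry such processes too, and all these objects are independent. A call at time $t$ is admitted if its mark is at most $\lambda(X_{t-})$. A customer leaves on reaching an age $v$ at which his process has a point $(v,l)$ with $l$ not above his current service intensity.

The {\it upper} system $X^+$ admits all calls and serves with intensity $\varphi$. The {\it lower} system $X^-$ admits the calls with marks at most $\lambda_0$ and serves with intensity $Q$.

\begin{lemma}\label{comp}
An admissible system has a unique stationary distribution $\pi$, and $P_tF(x)\to\pi F$ for every $x$ and every moderate $F$. As sets of customers, $X_t^-\subset X_t\subset X_t^+$. This holds both for a common initial state and for the stationary versions.
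\end{lemma}
\begin{proof}
The inclusions are preserved at every arrival and departure. Since $\rho<\infty$, the stationary upper system is empty with positive probability. By ergodicity, calls with marks at most $\lambda_0$ find it empty at arbitrarily large positive and negative times. Starting $X$ from $(1,0;0)$ at these times gives a consistent stationary version, adapted to the natural filtration $(\mathcal F_t)$ of the construction. A copy started from $x$ merges with it at the first such time after the customers of $x$ have left. Finally, $n_t$ is at most $n(x)$ plus a Poisson variable with mean at most $\rho$, so $F(X_t)$ is uniformly integrable.
\end{proof}

\subsection{Known facts}
\begin{itemize}
\item In a stationary standard system with input rate $a$ and service tail $\bar G$, the ages form a Poisson process with intensity $a\bar G(y)$. The customers who arrived during the last $t$ time units give its restriction to $[0,t]$.
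\item For a Poisson process $\Xi$ with integrable intensity $\nu(y)$ and non-negative $\gamma$, $g$ (see \cite{LP}),
$$
\EE\prod_{y\in\Xi}\gamma(y)=e^{\int(\gamma-1)\nu},\qquad
\EE\sum_{y\in\Xi}g(y,\Xi\setminus y)=\int\EE\,g(y,\Xi)\,\nu(y)\ud y .
$$
The second identity is Mecke's formula.
\item The busy period $\chi$ of a standard system with input rate $\Lambda$ and service tail $\bar G$ satisfies (see \cite{Stad} and \cite[Section~3.1]{Zv20})
\begin{equation}\label{stad}
\PP\{\chi>s\}=\frac1\Lambda\sum_{k\ge1}c^{*k}(s),\qquad c(s)=\Lambda\bar G(s)\,e^{-\Lambda\int_0^s\bar G}.
\end{equation}
\item In a stationary classical system with service tail $\bar G$, the unordered ages are, given $n$, independent with density $\bar G/\int\bar G$. This is the Fortet--Sevastyanov formula; see \cite{Sev} and \cite[Section~1]{Ver2}.
\end{itemize}

\subsection{Lower bounds}
Let $\OO(s,j)$ be the set of states with at least $j$ customers older than $s$. Comparison with $X^-$ gives
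\begin{equation}\label{old}
\pi(\OO(s,j))\ge\PP\Big\{N\Big(\lambda_0\int_s^\infty\bar\Psi\Big)\ge j\Big\}\ge c_j\,s^{-j(\alpha-1)},\qquad s\ge1 .
\end{equation}
By condition 3, a customer older than $Kt$ stays in $X^-$ for $t$ more time units with probability at least $e^{-q/K}$.

\begin{proof}[Proof of Theorem \ref{low}]
We claim that there are $K,s_0,\gamma>0$ such that, whenever $s_0\le s\le t$,
\begin{equation}\label{gap}
P_sV(x)\ge\pi V+\gamma\qquad\text{for $\pi$-almost all }x\in\OO(Kt,d).
\end{equation}
For such $x$, comparison with $X^-$ gives $P_sV(x)\ge e^{-dq/K}\mu\big(d,\lambda_0\int_0^s\bar\Psi\big)$. This proves \eqref{gap} if $\pi V<\mu(d,\rho_0)$.

Otherwise $\pi V\ge\mu(d,\rho_0)\ge\mu(0,\rho)=\EE\,V(n_s^+)$ for the stationary versions. Since $n_s\le n_s^+$, it follows that $V(n_s)=V(n_s^+)$ a.s. Hence, on $\{X_0\in\OO(Kt,d)\}$,
$$
P_sV(X_0)=\EE\,[V(n^+_s)\mid\mathcal F_0]\ge e^{-dq/K}\mu\Big(d,\Lambda\int_0^s\bar\Phi\Big).
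$$
As $\mu(d,\rho)>\mu(0,\rho)=\pi V$, we obtain \eqref{gap} again.

The first inequality of the theorem follows from \eqref{old} and \eqref{gap} with $s=t$. Next, for almost all $x\in\OO(Kt,d)$,
$$
\int_0^t(P_sV(x)-\pi V)\ud s\ge\gamma(t-s_0)-s_0\,\pi V .
$$
A variance is at least the variance of the conditional mean given $X_0$, so the second inequality follows too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{class}]
Put $\theta(s)=\int_s^\infty\bar G/\int_0^\infty\bar G$, where $\bar G$ is the service tail. Given $n$, the set $\OO(s,1)$ has probability $1-(1-\theta(s))^n$. Therefore $\pi(\OO(s,1))\le\rho\,\theta(s)$ and, by dominated convergence,
$$
\frac1{\theta(s)}\int_{\OO(s,1)}(V-\pi V)\ud\pi\to\sigma=\operatorname{Cov}_\pi(V(n),n),\qquad s\to\infty .
$$
Here $\sigma>0$, because $V$ is non-decreasing and non-constant, and $n$ is stochastically between two Poisson variables, so it takes the value $0$ and arbitrarily large values.

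In the stationary regime, $\{X_t\in\OO(Kt+t,1)\}\subset\{X_0\in\OO(Kt,1)\}$. The difference of these events has probability at most $(q/K)\rho\,\theta(Kt)$. Also $\theta(Kt+t)\ge e^{-q/K}\theta(Kt)$. Since $V\ge0$, for large $t$ we get
$$
\Delta_V(t)\ge\EE\,[V(n_t)-\pi V;\ X_0\in\OO(Kt,1)]\ge\Big(\frac\sigma2e^{-q/K}-\frac{q\rho\,\pi V}K\Big)\theta(Kt).
$$
Fix a large $K$ and use $\bar G\ge\bar\Psi$.
\end{proof}

\section{A system with the best rate}
This section proves Theorem~\ref{up}. Put $J=d-1$ and $\nabla V(n)=V(n+1)-V(n)$.

\subsection{Choice of the intensities}
We have $\mu(J,\rho_0)<\mu(0,\rho)$. For $J\ge1$ this follows from \eqref{d}, and for $J=0$ from $\rho_0<\rho$. Fix $b$ strictly between these two numbers. Then $\mu(j,\rho_0)<b<\mu(j,\rho)$ for $0\le j\le J$.

For $\theta\in[0,1)$ consider the standard system with input rate $\lambda_0+\theta(\Lambda-\lambda_0)$, whose service intensity is $\varphi$ before the age $\theta/(1-\theta)$ and $Q$ from that age on. Its load is continuous in $\theta$, equals $\rho_0$ at $\theta=0$, and tends to $\rho$ as $\theta\to1$. So for each $j\le J$ one of these systems, with input rate $a_j\in(\lambda_0,\Lambda)$, service intensity $g_j$, tail $\bar G_j$ and mean service time $m_j$, satisfies
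\begin{equation}\label{bal}
\mu(j,a_jm_j)=b,\qquad \sigma_j:=\EE\,\nabla V(j+N(a_jm_j))>0 .
\end{equation}
The inequality holds because $\mu(j,\cdot)$ is not constant. For $j>J$ put $a_j=a_J$ and $g_j=g_J$.

Let $A_0$ be the largest of the switching ages. Let $g_*=\min_jg_j$, and let $\bar H$ be the corresponding tail. Then $\bar H(s)\asymp(1+s)^{-\alpha}$. {\it From now on the upper system serves with intensity $g_*$.}

Take $A\ge\max(A_0,4)$ and put $\delta=A^{-1/2}$. A customer is {\it old} if his age exceeds $A$. Let $\hat x$ be the collection of the ages of the old customers of $x$, and let $j(x)$ be their number. Let $Z$ be the set of all collections $z$ of ages with $1\le|z|\le J$ and $\min z>2A$. Let $u$ be a Borel function on $Z$, extended by zero, with
$$
\|u\|=\sup|u|\le r,\qquad 0<r\le\min_j\min(a_j-\lambda_0,\Lambda-a_j).
$$
We define an admissible system by
\begin{equation}\label{sys}
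\lambda_u(x)=a_{j(x)}+u(\hat x),\qquad h_i(x)=g_{j(x)}(x^{(i)}).
\end{equation}
It does not use $x^{(0)}$, so we identify a state with its collection of ages. We write $z\pm s$ for $z$ with all ages shifted by $\pm s$. Two properties of \eqref{sys} will be used:
\begin{itemize}
\item[(i)] a customer who is not old affects neither the input nor the service of the others;
\item[(ii)] a customer of age at least $A_0$ is served with intensity $Q$ in every state.
\end{itemize}

\subsection{Estimates for the upper system}
Put
$$
\eps_t=(1+t)^{1-\alpha},\qquad p_t(y)=\Big(\frac{1+y}{1+y+t}\Big)^\alpha,\qquad W_t(x)=\prod_{y\in x}\Big(1+\frac{p_t(y)}{\eps_t}\Big).
$$
Let $S_s(x)$ be the ages, at time $s$, of those customers of $x$ who are still in the upper system. Let $Y_s$ be the upper system started with one customer of age $0$, and let $\chi$ be its first emptying time.

\begin{lemma}\label{est}
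For every $B\ge1$ there is $C$, independent of $A$, $r$ and $u$, such that
\begin{itemize}
\item[(a)] $\EE\,(B^nW_{t-s})(S_s(x))\le C^{n(x)}W_t(x)$ for $0\le s\le t$;
\item[(b)] $\EE\,(B^nW_t)(\Xi)\le C$ for all $t$ and every Poisson process $\Xi$ with intensity at most $\Lambda\bar H$;
\item[(c)] $\EE\,[B^{n(Y_s)};\chi>s]\le C(1+s)^{-\alpha}$ and $\EE\,[(B^nW_s)(Y_s);\chi>s]\le C(1+s)^{-1}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The customers of $x$ stay independently, with probabilities $\bar H(y+s)/\bar H(y)\le Cp_s(y)$. Moreover, $p_s(y)p_{t-s}(y+s)=p_t(y)$ and $\eps_{t-s}\ge\eps_t$. So each customer contributes a factor at most $B+CBp_t(y)/\eps_t$.

(b) We have $\bar H(y)p_t(y)\le C(1+y+t)^{-\alpha}$, and the integral of this function over $y\ge0$ is $C\eps_t/(\alpha-1)$. Apply the product formula.

(c) In \eqref{stad} with $\bar G=\bar H$ we have $\varrho=\int c<1$. One of $k$ numbers with sum $s$ is at least $s/k$, so
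$$
c^{*k}(s)\le k\varrho^{k-1}\Lambda\bar H(s/k)\le Ck^{1+\alpha}\varrho^{k-1}(1+s)^{-\alpha}.
$$
Thus $\PP\{\chi>s\}\le C(1+s)^{-\alpha}$.

Let $\gamma(y)$ be either $B$ or $B(1+p_s(y)/\eps_s)$. On $\{\chi>s\}$, the oldest customer of $Y_s$ is the initial one, or he arrived at a time $v\le s$ with $\chi\ge v$. The event $\{\chi\ge v\}$ depends only on the earlier customers, and the later ones contribute a factor with bounded mean, by (b). Mecke's formula gives
$$
\EE\Big[\prod_{y\in Y_s}\gamma(y);\chi>s\Big]\le C(\bar H\gamma)(s)+C\int_0^s(1+v)^{-\alpha}(\bar H\gamma)(s-v)\ud v .
$$
In the first case $(\bar H\gamma)(y)\le C(1+y)^{-\alpha}$. In the second case $(\bar H\gamma)(y)\le C(1+y)^{-\alpha}+C(1+s)^{-1}$. It remains to use $\int_0^s(1+v)^{-\alpha}(1+s-v)^{-\alpha}\ud v\le C(1+s)^{-\alpha}$.
\end{proof}

\subsection{Coupling}
The effect of one additional customer is $D_tF(x)=P_tF(x\cup\{0\})-P_tF(x)$.

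\begin{lemma}\label{coup}
Run copies $X$ and $X'$ of the system \eqref{sys} from $x$ and $x\cup\{0\}$ with the same randomness. Build $Y$ from the additional customer and the calls after time $0$. Then $X_s$ and $X'_s$ are contained in $S_s(x)\cup Y_s$, and $X_s=X'_s$ for $s\ge\chi$. Consequently, if $|F|\le B^n$, then
\begin{equation}\label{D0}
|D_sF(x)|\le CB^{n(x)}(1+s)^{-\alpha},
\end{equation}
where $C$ does not depend on $A$, $r$ and $u$.
\end{lemma}
\begin{proof}
The inclusions hold by construction. By (i), up to time $A$ the copies differ at most by the additional customer. After time $A$, by (ii), the customers of $x$ are served with intensity $Q$ in both copies. So each of them leaves the two copies at the same time. At time $\chi$ no other customers are present, and the copies merge. Now \eqref{D0} follows from Lemma~\ref{est}(c).
\end{proof}

We also need Duhamel's formula in the following form.

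\begin{lemma}\label{duh}
Let two systems have the same service intensities \eqref{sys} and input intensities $\lambda,\lambda'$ that are functions of the ages with values in $[0,\Lambda]$. For moderate $F$,
$$
P_tF-P'_tF=\int_0^tP_{t-v}\big[(\lambda-\lambda')D'_vF\big]\ud v .
$$
\end{lemma}
\begin{proof}
Let $F^{(k)}$ be the value of $F$ at time $t$ when the first $k$ calls are treated by the rule $\lambda$ and the others by the rule $\lambda'$. If the $k$-th call comes at time $s\le t$, the conditional mean of $F^{(k)}-F^{(k-1)}$, given $s$ and the past, is $\Lambda^{-1}[(\lambda-\lambda')D'_{t-s}F](X_{s-})$. Sum over $k$ and use that the calls have rate $\Lambda$. The sum converges absolutely, since the number of calls has all exponential moments.
\end{proof}

\subsection{Choice of the correction $u$}
Let $P^u_t$, $D^u_t$ and $\pi_u$ refer to the system \eqref{sys}. For a function $U(n)$ put
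$$
\LL_uU(x)=\lambda_u(x)\nabla U(n)-\sum_ih_i(x)\nabla U(n-1).
$$
For $\kappa\in(0,1]$ put $F_u=\LL_uV+\kappa V$ and $f_u=F_u-\kappa\,\pi_uV$. These functions are moderate, uniformly in $A$, $r$ and $u$. Dynkin's formula $P_t^uV-V=\int_0^tP^u_s\LL_uV\ud s$ implies that $\pi_uf_u=0$ and
\begin{equation}\label{dyn}
P^u_tV-\pi_uV=e^{-\kappa t}(V-\pi_uV)+\int_0^te^{-\kappa(t-s)}P^u_sf_u\ud s .
\end{equation}
So it is enough to make $P^u_sf_u$ small. We make it vanish at one time for each element of $Z$.

\begin{lemma}\label{fix}
Put $\tau(z)=\delta\min z$. One can choose $\kappa$, $A$, $r$ and $u$ so that
\begin{equation}\label{zero}
P^u_{\tau(z)}f_u\big(z-\tau(z)\big)=0\qquad\text{for all }z\in Z .
\end{equation}
\end{lemma}
\begin{proof}
If $J=0$, then $Z$ is empty, so let $J\ge1$. On the complete metric space of Borel functions $u$ with $\|u\|\le r$ define
$$
Tu(z)=u(z)-\sigma_j^{-1}P^u_\tau f_u(z-\tau),\qquad j=|z|,\quad\tau=\tau(z).
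$$
We show that $T$ is a contraction of this ball into itself.

{\it Step 1: choice of $\kappa$.} Since $\int g_j\bar G_j=1$,
$$
\int_0^\infty|\kappa-g_j|\,\bar G_j\le1-\kappa m_j+2\kappa\int_{\{g_j<\kappa\}}\bar G_j .
$$
The last integral tends to $0$ with $\kappa$, because $g_j>0$. So we can fix $\kappa$ and $\gamma>0$ such that the left side is at most $1-3\gamma$ for all $j$.

{\it Step 2: local equilibrium.} Fix $L\ge1$. Below, $o(1)$ refers to $A\to\infty$, $r\to0$, and is uniform in $z\in Z$, in $u,u'$ from the ball, and in $v\in[0,L]$. Note that $\tau>2\sqrt A$ and that all ages in $z-\tau$ are at least $\frac12\min z>A$.

Start $X$ from $z-\tau$, using $u$ until time $\tau-v$ and $u'$ afterwards. Let $\Xi$ be the ages, at time $\tau$, in the stationary standard system $(a_j,g_j)$ built from the same calls. We claim that, with probability $1-o(1)$,
\begin{equation}\label{good}
\hat X_s=z-\tau+s\quad\text{for }\tau-L\le s\le\tau,\qquad X_\tau=z\cup\Xi .
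\end{equation}
Take $L'\in[L,\tau]$. By construction, \eqref{good} holds unless one of the following happens.
\begin{itemize}
\item An initial customer leaves by time $\tau$. The probability is at most $2Jq\delta$.
\item Some call is an old customer of the upper system at a time in $[\tau-L',\tau]$. The probability is at most $\Lambda\int_A^\infty\bar H+\Lambda L'\bar H(A)$.
\item A call in $[\tau-L',\tau]$ has its mark within $r$ of $a_j$. The probability is at most $2rL'$.
\item A call made before $\tau-L'$ is in the upper system at time $\tau$. The probability is at most $\Lambda\int_{L'}^\infty\bar H$.
\end{itemize}
Letting first $A\to\infty$, $r\to0$, and then $L'\to\infty$, we obtain the claim.

The queue length is at most $J$ plus a Poisson variable with mean at most $\rho$. So, by the Cauchy--Schwarz inequality, the complement of \eqref{good} contributes $o(1)$ to the mean of a moderate function.

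Let $U(n)$ be moderate. On \eqref{good}, up to an error $O\big((r+1/A)B^{|\Xi|}\big)$, the value $\LL_{u'}U(X_\tau)$ equals
$$
a_j\nabla U(j+|\Xi|)-\sum_{y\in\Xi}g_j(y)\,\nabla U(j+|\Xi|-1).
$$
By Mecke's formula this expression has mean zero. Hence
\begin{equation}\label{loc}
\EE\,\LL_{u'}U(X_\tau)=o(1),\qquad \EE\,U(n_\tau)=\EE\,U(j+N(a_jm_j))+o(1).
\end{equation}

{\it Step 3: the size of $T0$.} For $u=u'=0$, \eqref{bal} and \eqref{loc} give $P^0_\tau F_0(z-\tau)=\kappa b+o(1)$. Step 2 also applies to $z=\varnothing$ with arbitrarily large $\tau$, and then gives $\pi_0V=b+o(1)$. Since $T0$ does not depend on $r$, we conclude that $\|T0\|\to0$ as $A\to\infty$.

{\it Step 4: the Lipschitz constant.} Put $w=u-u'$ and $w(x)=w(\hat x)$. We have $F_u-F_{u'}=w\nabla V$, so Lemma~\ref{duh} gives
\begin{equation}\label{lip}
P^u_\tau F_u-P^{u'}_\tau F_{u'}=P^u_\tau[w\nabla V]+\int_0^\tau P^u_{\tau-v}\big[w\,D^{u'}_vF_{u'}\big]\ud v .
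\end{equation}
Evaluate this at $z-\tau$. By Step 2, the first term on the right is $\sigma_jw(z)+o(1)\|w\|$. By \eqref{D0}, the integral over $v>L$ is at most $CL^{1-\alpha}\|w\|$ in absolute value, with $C$ independent of $L$, $A$, $r$.

Let $v\le L\le A$. A customer of age $v$ is not old, and a direct computation gives
$$
F_{u'}(x\cup\{v\})-F_{u'}(x)=\LL_{u'}(\nabla V)(x)+\big(\kappa-g_{j(x)}(v)\big)\nabla V(n).
$$
By (i), the integrand in \eqref{lip} therefore equals
$$
\EE\Big[w(X_{\tau-v})\,e^{-\int_0^vg_{j(X_{\tau-v+s})}(s)\ud s}\Big\{\LL_{u'}(\nabla V)(X_\tau)+\big(\kappa-g_{j(X_\tau)}(v)\big)\nabla V(n_\tau)\Big\}\Big],
$$
where $X$ is the process of Step 2. On \eqref{good} the first two factors are the constants $w(z-v)$ and $\bar G_j(v)$, and $j(X_\tau)=j$. By \eqref{loc} with $U=\nabla V$, the integrand is
$$
\sigma_j\,w(z-v)\,(\kappa-g_j(v))\,\bar G_j(v)+o(1)\|w\| .
$$

Next, integrate the formula of Lemma~\ref{duh} against $\pi_u$ and let $t\to\infty$. The function $w$ vanishes on states without old customers, so \eqref{D0} gives
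$$
|\pi_uV-\pi_{u'}V|=\Big|\int_0^\infty\pi_u\big[w\,D_v^{u'}V\big]\ud v\Big|\le C\|w\|\int_{\OO(A,1)}B^n\ud\pi_u=o(1)\|w\| .
$$
In $Tu(z)-Tu'(z)$ the term $w(z)$ cancels. With Step 1 we obtain
$$
\|Tu-Tu'\|\le\big(1-3\gamma+CL^{1-\alpha}+o(1)\big)\|u-u'\| .
$$

Choose $L$ with $CL^{1-\alpha}\le\gamma$. Then choose $r$ so that the term $o(1)$ is at most $\gamma$ for all large $A$. Finally, choose such an $A$ with $\|T0\|\le\gamma r$. Then $T$ maps the ball into itself with Lipschitz constant $1-\gamma$, and its fixed point satisfies \eqref{zero}.
\end{proof}

\subsection{Estimation of the rate}
Fix the system given by Lemma~\ref{fix} and drop the index $u$. The constants $B$ and $C$ may now depend on this system and may grow from line to line.

\begin{lemma}\label{ind}
For $k=0,1,\ldots,d$ there are $B$ and $C$ such that, for all $t\ge0$ and all $x$,
\begin{equation}\label{Ik}
|P_tf(x)|\le CB^{n(x)}\big(\eps_t^k+\eps_t^d\,W_t(x)\big).
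\end{equation}
\end{lemma}
\begin{proof}
For $k=0$ this holds because $f$ is moderate. Assume \eqref{Ik} for some $k<d$.

{\it Step 1: one additional customer.} Put $s=t/2$. By Lemma~\ref{coup},
$$
D_tf(x)=\EE\,[P_sf(X'_s)-P_sf(X_s);\ \chi>s].
$$
The functions $B^n$ and $W_s$ are multiplicative and increase with the set of customers. Also, $S_s(x)$ is independent of $Y$. So \eqref{Ik}, Lemma~\ref{est}(a),(c) and the identity $(1+s)^{-\alpha}=\eps_s/(1+s)$ give
\begin{equation}\label{Dk}
|D_tf(x)|\le\frac{CB^{n(x)}}{1+t}\big(\eps_t^{k+1}+\eps_t^d\,W_t(x)\big).
\end{equation}
Let $P^\circ_t$ refer to the same system with the input switched off. Lemma~\ref{duh}, applied to the function $P_sf$, gives for any $0\le s\le t$
\begin{equation}\label{off}
P_tf=P^\circ_{t-s}P_sf+\int_s^tP^\circ_{t-v}[\lambda D_vf]\ud v .
\end{equation}

{\it Step 2: very old initial customers.} Let $t\ge A$, and let $x$ consist of $j$ customers, all of age at least $t/\delta$. We show that
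\begin{equation}\label{pure}
|P_tf(x)|\le CB^j\big(\eps_t^{k+1}+\eps_t^{d-j}\big).
\end{equation}
For $j\ge d$ this follows from the case $k=0$. For $j\le J$ we use induction on $j$. On states with at most $j$ customers, $W_v\le(2/\eps_v)^j$. Apply \eqref{off} with $(\tau,t)$ in place of $(t,s)$, where $\tau\ge t$. At any state with $j$ customers, \eqref{Dk} gives
\begin{equation}\label{rem}
|P_\tau f-P^\circ_{\tau-t}P_tf|\le C\int_t^\infty\frac{\eps_v^{k+1}+\eps_v^{d-j}}{1+v}\ud v\le C\big(\eps_t^{k+1}+\eps_t^{d-j}\big),
\end{equation}
because $d-j\ge1$.

If $j=0$, evaluate \eqref{rem} at the empty state and let $\tau\to\infty$. Since $P_\tau f(\varnothing)\to\pi f=0$, we get \eqref{pure}.

If $1\le j\le J$, put $z=x+t$. Then $z\in Z$ and $\tau=\tau(z)\ge t$. Evaluate \eqref{rem} at $z-\tau$, where $P_\tau f$ vanishes by \eqref{zero}. The system without input, started from $z-\tau$, is at time $\tau-t$ a subset of $x$. It equals $x$ with probability at least $e^{-2Jq\delta}$. For the proper subsets of $x$, the bound \eqref{pure} is known by induction and is stronger than we need. Solving for $P_tf(x)$ gives \eqref{pure}.

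All ages $y\in x$ are at least $t$, so $p_t(y)\ge2^{-\alpha}$ and $\eps_t^{-j}\le2^{\alpha j}W_t(x)$. Thus \eqref{Ik} holds with $k+1$ for the pairs $(t,x)$ of this step.

{\it Step 3: arbitrary initial states.} For $t\le2A/\delta$ the required bound follows from the case $k=0$. For larger $t$, use \eqref{off} with $s=\delta t/2\ge A$. In the system without input, all ages at time $t-s$ are at least $t/2=s/\delta$. So Step 2 bounds $P_sf$ in the first term of \eqref{off}, and \eqref{Dk} bounds the integrand.

For $v\in[s,t]$ the system without input at time $t-v$ is a subset of $S_{t-v}(x)$. Hence $P^\circ_{t-v}[B^nW_v](x)\le C^{n(x)}W_t(x)$ by Lemma~\ref{est}(a). Moreover, $\eps_v\le C\eps_t$ and $\int_s^t(1+v)^{-1}\ud v\le\ln(2/\delta)$. This gives \eqref{Ik} with $k+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{up}]
Since $W_t\ge1$, Lemma~\ref{ind} with $k=d$ gives $|P_sf|\le C\eps_s^dB^nW_s$. Substitute this in \eqref{dyn} and note that
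$$
\int_0^te^{-\kappa(t-s)}\eps_s^d\ud s\le C\eps_t^d=C(1+t)^{-d(\alpha-1)} .
$$
For a fixed state $x$ we have $p_s(y)/\eps_s\le(1+y)^{\alpha-1}$, so $W_s(x)$ is bounded in $s$. This proves the bound for every initial state.

Under $\pi$ the ages are contained in a Poisson process with intensity $\Lambda\bar H$. By Lemma~\ref{est}(b), $\sup_s\pi\big[(1+V)B^nW_s\big]<\infty$. Therefore
$$
\int(1+V)\,|P_tV-\pi V|\ud\pi\le C(1+t)^{-d(\alpha-1)} .
$$
The left side is at least $\Delta_V(t)+|\operatorname{Cov}_\pi(V(n_0),V(n_t))|$.
\end{proof}

\subsection{Remarks}
Theorem~\ref{low} concerns the error averaged over the initial state. We do not claim the same lower bound for one fixed initial state. The constants in Theorem~\ref{up} are not optimized. In the boundary case $d(\alpha-1)=1$ the order of $\Delta_V$ is exact, but our two bounds for the variance differ by a factor $\ln t$.

\end{document}
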